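# THE WORST-CASE DEAD-BEAT OBSERVATION TIME OF A BIOREACTOR WITH SEPARATED GROWTH CURVES

Claude

*Autonomous unpublished manuscript*

**Abstract**
We ask how long the substrate of a chemostat must be recorded before the populations of $n$ competing species are determined, whatever the inputs. Suppose that consecutive net growth curves are at least $\delta_i>0$ apart, and that the logarithm of the ratio of consecutive uptake functions varies by at most $L_i$. We compute the exact worst-case observation time over this class, in which variable yields are allowed. For $\delta_i\equiv\delta_0$ and $L_i\equiv L_0$ it equals $((n-1)L_0+(n-2)\ln4)/\delta_0$. For Michaelis-Menten kinetics with constant yields and unrestricted dilution and feed, we also determine, for every $n$, which communities are strongly observable in some finite time and which in every time.

**Keywords:** dead-beat observers, chemostat, strong observability, total positivity.

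## 1. Introduction

A dead-beat observer recovers the state exactly from a finite record of the output, and its designer has to choose the length of that record. We study this choice for the chemostat with $n\ge2$ species (see [11]):

$$\dot x_i=(\mu_i(s)-D-b_i)x_i,\quad i=1,\dots,n,\qquad \dot s=D(s_{in}-s)-\sum_{i=1}^n g_i(s)x_i. \tag{1.1}$$

The substrate $s\in A$ is measured, and the populations $x\in(0,+\infty)^n$ are not. The growth rates $\mu_i$ and uptake functions $g_i$ are bounded and $C^1$ on $[0,+\infty)$, vanish at $0$ and are positive elsewhere. The mortality rates satisfy $b_i\ge0$. The inputs are nonnegative, measurable and locally bounded. Two settings are considered:

- $A=(0,+\infty)$, with inputs $D$ and $s_{in}$;
- $A=(0,s_{in})$, with $s_{in}>0$ fixed and input $D$.

We call $\lambda_i:=\mu_i-b_i$ the *net growth curve* of species $i$.

Asymptotic observers for bioreactors are classical [2,6]. Karafyllis and Jiang [8,9] built a hybrid dead-beat observer for (1.1), which works for all inputs when the system is strongly observable in the chosen time. For $n=2$, they showed in [9] that a coexistence equilibrium destroys this property. They also settled the Michaelis-Menten batch culture of two species, and gave sufficient conditions under which two species are strongly observable after a waiting time.

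We ask how that waiting time depends on the size of the community. Two species escape detection only while the ratio of their uptakes is constant. With three or more, an error in one population can be masked by a changing mixture of errors in the others. The error equation is linear and time-varying, and general observability criteria for such equations are available [3,4]. Here, however, we want the shortest window valid for all inputs, and the inputs can make the coefficients vary arbitrarily fast. We know of no earlier determination of it.

For $\delta=(\delta_1,\dots,\delta_{n-1})$ with $\delta_i>0$ and $L=(L_1,\dots,L_{n-1})$ with $L_i\ge0$, define

$$T(\delta,L):=\sum_{i=1}^{n-1}\frac{L_i}{\delta_i}+\sum_{i=2}^{n-1}H(\delta_{i-1},\delta_i),\qquad H(\alpha,\beta):=\frac1\alpha\ln\Big(1+\frac\alpha\beta\Big)+\frac1\beta\ln\Big(1+\frac\beta\alpha\Big). \tag{1.2}$$

Note that $H(\alpha,\alpha)=\ln4/\alpha$. Our results are the following.

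- If $\lambda_{i+1}-\lambda_i\ge\delta_i$ and $\ln(g_{i+1}/g_i)$ has oscillation at most $L_i$ on $A$, then (1.1) is strongly observable in every time $r>T(\delta,L)$ (Theorem 3.1). Under conditions at the endpoints of $A$, it follows that a meeting of two net growth curves is the only obstacle to strong observability in finite time (Corollary 3.3).

- For every $n$, $\delta$ and $L$, the number $T(\delta,L)$ cannot be lowered within the class (1.1) (Theorem 3.4).

- For Michaelis-Menten kinetics with constant yields and $A=(0,+\infty)$, we give necessary and sufficient conditions for strong observability in some time, and in every time (Theorem 3.5). Three species can fail to be strongly observable in any time although each pair is strongly observable in every time (Example 3.6).

- In the same Michaelis-Menten setting, the bound is sharp up to $O(e^{-L_0})$ when $L_i\equiv L_0$ is large. It is sharp up to the factor $\ln4/\ln3$ when $L=0$, the gaps are equal and $n$ is even (Theorem 3.7).

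The main tool is a linear independence lemma (Lemma 2.3). Its closest antecedent is the determinant theorem of Katkova and Vishnyakova [10], which continues work of Hutchinson [7] and of Craven and Csordas [5]. Remark 2.4 gives the comparison. Total positivity has also been used to choose sampling instants for time-invariant systems [1].

**Notations** We write $\operatorname{osc}_Jf=\sup_Jf-\inf_Jf$. The transpose of a vector $\phi$ is $\phi^\top$. Empty sums and maxima over empty index sets are zero.

## 2. Review of Known Results and a Key Lemma

**Definition 2.1 (see [8]):** *An input strongly distinguishes an initial state of (1.1) in time $r>0$ if no other initial state produces the same output on $[0,r]$ under that input. The system is strongly observable in time $r$ if this holds for every input and every initial state.*

The property persists when $r$ is increased. We denote by $r^*\in[0,+\infty]$ the infimum of the times in which (1.1) is strongly observable, and call it the *observation time*.

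Given a continuous function $s:[0,r]\to A$, put

$$e_i(t):=g_i(s(t))\exp\Big(\int_0^t\lambda_i(s(w))\,dw\Big),\qquad i=1,\dots,n. \tag{2.1}$$

Part (i) of the next lemma is a case of Proposition 2.3 in [8].

**Lemma 2.2:** *(i) An input strongly distinguishes a state in time $r$ if and only if the functions (2.1), formed with the resulting output, are linearly independent on $[0,r]$.*

*(ii) If $A=(0,+\infty)$, every $C^1$ function $s:[0,r]\to A$ is an output of (1.1). If $A=(0,s_{in})$, every nondecreasing one is.*

**Proof:** (i) Integrating the equations for $x$ gives

$$\dot s=D(s_{in}-s)-\exp\Big(-\int_0^tD\Big)\sum_{i=1}^nx_i(0)e_i(t). \tag{2.2}$$

Two different states with the same output therefore yield a nontrivial relation $\sum\xi_ie_i\equiv0$. Conversely, given such a relation, $x(0)+\varepsilon\xi$ is positive for small $\varepsilon$ and satisfies (2.2) with the same $s$. By uniqueness of solutions it produces the same output.

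(ii) Fix any positive $x(0)$. In the first setting, choose a constant $D>0$ with $Ds+\dot s\ge0$, solve for $x$, and set $s_{in}=s+(\dot s+\sum g_i(s)x_i)/D\ge0$. In the second, substitute $D=(\dot s+\sum g_i(s)x_i)/(s_{in}-s)\ge0$ in the equations for $x$. Since $\dot x_i\le\mu_i(s)x_i$, both $x$ and $D$ stay bounded, and $x$ exists and is positive on $[0,r]$. ◁

We recall the observer of [8,9]. Let

$$\phi_i(t)=\int_0^te_i(\tau)\exp\Big(-\int_0^\tau D\Big)d\tau,\qquad \chi(t)=s(0)-s(t)+\int_0^tD(s_{in}-s).$$

Then (2.2) reads $\chi=\phi^\top x(0)$. If the $e_i$ are independent, so are the $\phi_i$, and

$$x(0)=\Big(\int_0^r\phi\phi^\top dt\Big)^{-1}\int_0^r\phi\chi\,dt. \tag{2.3}$$

The observer integrates $\dot z_i=(\lambda_i(s)-D)z_i$. Every $r$ time units it resets $z$ to the value obtained by applying (2.3) to the last window and propagating the result forward. If $r>r^*$, then $z(t)=x(t)$ for all $t\ge r$ and all inputs. If $r<r^*$, two solutions share their input and output on $[0,r]$ and differ at time $r$, so no causal estimator has this property.

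The key lemma concerns arbitrary positive functions, with no regularity assumed.

**Lemma 2.3:** *Let $p_1=1$ and $p_2,\dots,p_n\in(0,1)$. For $i=1,\dots,n-1$, let $c_i=p_i(1-p_{i+1})$ and $\Delta_i>0$, and put $r=\Delta_1+\dots+\Delta_{n-1}$. Let $e_1,\dots,e_n:[0,r]\to(0,+\infty)$ and $R_i(\tau,t):=e_i(t)/e_i(\tau)$. Suppose that, for $i=1,\dots,n-1$,*

$$R_i(\tau,t)\le c_iR_{i+1}(\tau,t)\quad\text{whenever }t-\tau\ge\Delta_i. \tag{2.4}$$

*Then $e_1,\dots,e_n$ are linearly independent on $[0,r]$.*

**Remark 2.4:** Theorem 1 in [10] states that an $n\times n$ matrix with positive entries has positive determinant if $m_{ij}m_{i+1,j+1}>C_nm_{i,j+1}m_{i+1,j}$ for all $i,j<n$, where $C_n=4\cos^2\frac{\pi}{n+1}$. Applied at equally spaced times, it gives the case of Lemma 2.3 in which all $\Delta_i$ are equal and all $c_i$ are equal. It would thus give Theorem 3.1 with $(n-1)\max_i(L_i+\ln C_n)/\delta_i$ in place of $T(\delta,L)$. That bound can be too large by a factor arbitrarily close to $n-1$, as one sees by letting a single $L_i$ grow. To replace the maximum by the exact sum, we choose the evaluation times adaptively, according to the supposed linear relation. The numbers $c_i$ form a chain sequence in the sense of Wall [12], and the use of signs of partial sums goes back to Laguerre's rule of signs.

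**Proof:** Suppose that $\sum\xi_ie_i\equiv0$ with $\xi\ne0$. Put

$$S_j=\sum_{i\le j}\xi_ie_i,\qquad t_j=\sum_{i<j}\Delta_i,\qquad B_i=R_i/p_i.$$

All times below lie in $[0,r]$. By (2.4),

$$B_i(\tau,t)\le(1-p_{i+1})R_{i+1}(\tau,t)\le B_{i+1}(\tau,t)\quad\text{whenever }t-\tau\ge\Delta_i. \tag{2.5}$$

Call an index $j$ *good* if there is $\tau_0\le t_j$ such that

$$S_j(\tau_0)\ne0\quad\text{and}\quad 0\le S_j(t)/S_j(\tau_0)\le B_j(\tau_0,t)\ \text{ for all }t\ge t_j. \tag{2.6}$$

The first index with $\xi_j\ne0$ is good, and $n$ is not. Let $j<n$ be the largest good index. We will find a larger one.

Rescale the $e_i$ and $\xi_i$ so that $e_i(\tau_0)=1$ for all $i$ and $S_j(\tau_0)=1$. Put $\sigma_i=S_i(\tau_0)$. Since $\sigma_n=0$, there is a smallest $m>j$ with $\sigma_m\le0$. Summation by parts gives

$$-S_m=F_j+\dots+F_{m-1}+|\sigma_m|e_m, \tag{2.7}$$

where $F_j=e_{j+1}-S_j$ and $F_i=\sigma_i(e_{i+1}-e_i)$ for $j<i<m$. For $j\le i<m$ and $t\ge t_j+\Delta_i$ we have

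$$p_{i+1}\sigma_ie_{i+1}(t)\le F_i(t)\le\sigma_ie_{i+1}(t).$$

This follows from (2.5) and (2.6) if $i=j$, and from (2.4) if $i>j$. Hence

$$0<F_i(t)\le F_i(\tau)B_{i+1}(\tau,t)\quad\text{for all }\tau,t\ge t_j+\Delta_i. \tag{2.8}$$

In particular $-S_m(t)>0$ for $t\ge t_m$. So $m$ is good if there is $\tau\le t_m$ with

$$-S_m(\tau)>0\quad\text{and}\quad -S_m(t)\le-S_m(\tau)B_m(\tau,t)\ \text{ for all }t\ge t_m. \tag{2.9}$$

If $m=j+1$, then $\tau=t_m$ works, by (2.7) and (2.8).

Now let $m>j+1$. Choose $k$ maximizing $\Delta_k$ over $j<k<m$, and put

$$u=\max_{j\le i<m,\ i\ne k}\Delta_i,\qquad v_-=\max_{j<i<k}\Delta_i,\qquad v_+=\max_{k<i<m}\Delta_i,\qquad \tau_1=t_j+u,\qquad \tau_2=t_m-v_+.$$

Then

$$t_m-\tau_1\ge\Delta_k\ge v_+,\qquad \tau_2-t_j\ge\Delta_k,\qquad \tau_2-\tau_1\ge v_-. \tag{2.10}$$

The last inequality says that $u+v_-+v_+\le\Delta_j+\dots+\Delta_{m-1}$. To check it, bound $v_-$ by $\Delta_k$ if $u$ is attained at an index below $k$, and bound $v_+$ by $\Delta_k$ otherwise. The terms then have distinct indices.

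Define

$$y=\frac{F_j+\dots+F_{k-1}}{\sigma_ke_k}-1,\qquad G=F_j+\dots+F_k=\sigma_k(ye_k+e_{k+1}).$$

For $j\le i<k$ and $t\ge\tau_2$, relations (2.8), (2.5) and (2.10) give $0<F_i(t)\le F_i(\tau_1)B_k(\tau_1,t)$. Summing over $i$, we get

$$0<1+y(t)\le(1+y(\tau_1))/p_k\quad\text{for }t\ge\tau_2.$$

The number $\eta=(1-p_k)(1-p_{k+1})/p_{k+1}>0$ satisfies

$$\frac{1+\eta}{p_k}-1=\frac{\eta}{c_k},\qquad 1+\eta=\frac{1-c_k}{p_{k+1}}.$$

Since $c_k\le p_k$, the first identity implies $(1+w)/p_k-1\le w/c_k$ for all $w\ge\eta$. Therefore

$$-1<y(t)\le\max\{y(\tau_1),\eta\}/c_k\quad\text{for }t\ge\tau_2. \tag{2.11}$$

We claim that, for some $\tau\in\{\tau_1,\tau_2\}$,

$$G(\tau)>0\quad\text{and}\quad G(t)\le G(\tau)B_{k+1}(\tau,t)\ \text{ for all }t\ge t_m. \tag{2.12}$$

<u>Case 1:</u> $y(\tau_1)\ge\eta$. Then $G(\tau_1)>0$. For $t\ge t_m$ we have $t-\tau_1\ge\Delta_k$, so (2.11) and (2.4) give

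$$y(t)e_k(t)\le y(\tau_1)e_k(\tau_1)R_k(\tau_1,t)/c_k\le y(\tau_1)e_k(\tau_1)R_{k+1}(\tau_1,t).$$

Thus $G(t)\le G(\tau_1)R_{k+1}(\tau_1,t)$, and (2.12) holds with $\tau=\tau_1$.

<u>Case 2:</u> $y(\tau_1)<\eta$. For $t\ge\tau_2$ we have $t-\tau_0\ge\Delta_k$, so $e_k(t)\le c_ke_{k+1}(t)$. By (2.11),

$$1-c_k\le\frac{G(t)}{\sigma_ke_{k+1}(t)}\le1+\eta=\frac{1-c_k}{p_{k+1}}\quad\text{for }t\ge\tau_2.$$

Hence (2.12) holds with $\tau=\tau_2$.

In both cases $\tau\ge t_j+u$, so (2.8) applies with this $\tau$ to every $F_i$ with $k<i<m$. Also $t_m-\tau\ge v_+$, so (2.5) gives $B_{k+1}(\tau,t)\le\dots\le B_m(\tau,t)$ for $t\ge t_m$. Adding the estimates for $G,F_{k+1},\dots,F_{m-1}$ and $|\sigma_m|e_m$, we obtain (2.9). Thus $m>j$ is good, a contradiction. ◁

## 3. The Observation Time of the Chemostat

### 3.A. The upper bound

For a nonempty set $J\subseteq A$, consider the hypotheses:

**(H1)** $\lambda_{i+1}(s)-\lambda_i(s)\ge\delta_i>0$ for all $s\in J$ and $i=1,\dots,n-1$.

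**(H2)** $\operatorname{osc}_J\ln(g_{i+1}/g_i)\le L_i<+\infty$ for $i=1,\dots,n-1$.

**Theorem 3.1:** *Assume (H1) and (H2), and let $r>T(\delta,L)$. If the output stays in $J$ on $[0,r]$, then the input strongly distinguishes the initial state in time $r$. In particular, if $J=A$, then $r^*\le T(\delta,L)$.*

**Remark 3.2:** With $J=A$, hypothesis (H1) forces distinct mortality rates. The first assertion has no such restriction. After relabeling, it applies to any community on any compact interval $J\subset A$ where no two net growth curves meet. Since $s$ is measured, the observer can verify on line that a window qualifies and that (2.3) is valid on it.

**Proof:** Put

$$p_1=1,\qquad p_i=\frac{\delta_{i-1}}{\delta_{i-1}+\delta_i}\quad(2\le i\le n-1), \tag{3.1}$$

and $p_n=1-\exp(-\delta_{n-1}(r-T(\delta,L)))\in(0,1)$. For $2\le i\le n-1$,

$$-\frac{\ln(1-p_i)}{\delta_{i-1}}-\frac{\ln p_i}{\delta_i}=H(\delta_{i-1},\delta_i). \tag{3.2}$$

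So, with $c_i=p_i(1-p_{i+1})$, the positive numbers $\Delta_i=(L_i-\ln c_i)/\delta_i$ add up to $r$. If $t-\tau\ge\Delta_i$, the functions (2.1) satisfy

$$\ln\frac{R_{i+1}(\tau,t)}{R_i(\tau,t)}\ge\delta_i(t-\tau)-L_i\ge-\ln c_i.$$

The conclusion follows from Lemmas 2.3 and 2.2. ◁

**Corollary 3.3:** *Suppose that all $\lambda_i$ and $\ln(g_i/g_j)$ have finite limits at both endpoints of $A$, and that the limits of $\lambda_1,\dots,\lambda_n$ are distinct at each endpoint. Then $r^*<+\infty$ if and only if $\lambda_i(s)\ne\lambda_j(s)$ for all $s\in A$ and $i\ne j$.*

**Proof:** If $\lambda_i(s^*)=\lambda_j(s^*)$ with $s^*\in A$, then $e_i/e_j$ is constant along the output $s\equiv s^*$, so $r^*=+\infty$ by Lemma 2.2. This direction does not use the endpoint assumptions. If no two curves meet, they are ordered, and continuity on the compactified interval gives (H1) and (H2) with $J=A$ after relabeling. ◁

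For $n=2$, a meeting at a positive net growth rate is the coexistence situation of Proposition 3.3 in [9].

### 3.B. The bound is sharp

**Theorem 3.4:** *Fix $n\ge2$, $\delta$, $L$ and either choice of $A$. For every $r\in(0,T(\delta,L))$ there is a system (1.1), with smooth $g_i$ and smooth increasing $\mu_i$, that satisfies (H1) and (H2) with $J=A$ and is not strongly observable in time $r$. Consequently, the supremum of $r^*$ over all systems satisfying (H1) and (H2) with $J=A$ equals $T(\delta,L)$.*

The construction explains the two sums in (1.2). Errors in species $i$ and $i+1$ cancel for a time close to $L_i/\delta_i$, while the drift of $g_{i+1}/g_i$ offsets the growth advantage. Between two such phases, the task of cancelling the error in species $i$ passes from species $i-1$ to species $i+1$. This handover takes a time close to $H(\delta_{i-1},\delta_i)$.

**Proof:** <u>Step 1: one handover.</u> Let $0<h<H(\alpha,\beta)$. We construct a smooth increasing $P:\mathbb R\to(0,1)$ with

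$$\dot P\ge\beta P\ \text{ on }(-\infty,h],\qquad \dot P\ge\alpha(1-P)\ \text{ on }[0,+\infty). \tag{3.3}$$

Splitting the integral at $p=\alpha/(\alpha+\beta)$ shows that

$$\int_0^1\frac{dp}{\max\{\alpha(1-p),\beta p\}}=H(\alpha,\beta).$$

Hence, for some $\nu>0$, the equation $\dot P_0=\max\{\alpha(1-P_0),\beta P_0\}$ has a solution with values in $(0,1)$ on $[-\nu,h+\nu]$. Continue it by $\dot P_0=\beta P_0$ to the left and by $\dot P_0=\alpha(1-P_0)$ to the right. Convolve $P_0$ with a smooth probability density supported in $[-\nu,\nu]$. The inequalities (3.3) are affine in $P$, so the result satisfies them.

<u>Step 2: a vanishing sum.</u> Fix $\bar r\in(r,T(\delta,L))$ and put $\theta=\bar r/T(\delta,L)<1$. Divide $[0,\bar r]$ into consecutive closed intervals $K_1,I_2,K_2,\dots,I_{n-1},K_{n-1}$ of lengths

$$|K_i|=\theta L_i/\delta_i,\qquad |I_i|=\theta H(\delta_{i-1},\delta_i).$$

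For $2\le i\le n-1$, let $P_i$ be the function of Step 1 for $(\alpha,\beta,h)=(\delta_{i-1},\delta_i,|I_i|)$, translated so that $[0,h]$ becomes $I_i$. Put $P_1\equiv1$, $P_n\equiv0$ and

$$f_i=\ln P_i-\ln(1-P_{i+1}),\qquad i=1,\dots,n-1.$$

Then $\dot f_i\ge0$, and (3.3) gives $\dot f_i\ge\delta_i$ on $[0,\bar r]\setminus K_i$.

If $L_i>0$, choose a smooth nonincreasing function $\gamma_i$ with oscillation at most $L_i$ and $\dot\gamma_i=-\delta_i$ on $K_i$. This is possible because $\delta_i|K_i|<L_i$. If $L_i=0$, then $K_i$ is a point, and we take $\gamma_i=0$. In both cases

$$d_i:=\dot f_i-\dot\gamma_i\ge\delta_i\quad\text{on }[0,\bar r].$$

Let $w_1=1$ and $w_{i+1}=w_i\exp f_i$. Then $w_1=P_1w_1$, and $w_i=P_{i-1}w_{i-1}+P_iw_i$ for $i\ge2$. The alternating sum telescopes:

$$\sum_{i=1}^n(-1)^iw_i=(-1)^nP_nw_n=0. \tag{3.4}$$

<u>Step 3: the chemostat.</u> Let $t_0=(\bar r-r)/2$ and $\psi(s)=\bar rs/(k+s)$, with $k>0$ so small that $[t_0,t_0+r]\subset\psi(A)$. Define

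$$b_i=\sum_{l=i}^{n-1}d_l(0),\qquad \mu_i(s)=M\psi(s)+\sum_{l<i}\big(d_l(\psi(s))-d_l(0)\big),\qquad g_i(s)=\mu_1(s)\exp\sum_{l<i}\gamma_l(\psi(s)).$$

For $M>\sum_l\max_{[0,\bar r]}|\dot d_l|$, the $\mu_i$ are increasing and the assumptions of Section 1 hold. We have $\lambda_{i+1}-\lambda_i=d_i\circ\psi$ and $\ln(g_{i+1}/g_i)=\gamma_i\circ\psi$, which gives (H1) and (H2).

By Lemma 2.2, the increasing function $s(t)=\psi^{-1}(t_0+t)$ is an output on $[0,r]$. Along it, $\frac{d}{dt}\ln(e_{i+1}/e_i)=\dot f_i(t_0+t)$. So $e_i(t)/e_1(t)$ is a positive constant multiple of $w_i(t_0+t)$, and the $e_i$ are dependent by (3.4). ◁

### 3.C. Classification for Michaelis-Menten kinetics

For the rest of Section 3, let $A=(0,+\infty)$ and

$$g_i(s)=\mu_i(s)=\frac{a_is}{k_i+s},\qquad a_i,k_i>0. \tag{3.5}$$

Arbitrary constant yields reduce to this case by rescaling $x$. Put $\lambda_i(+\infty)=a_i-b_i$, and consider the conditions:

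**(C1)** $\lambda_i(s)\ne\lambda_j(s)$ for all $s\in[0,+\infty]$ and $i\ne j$.

**(C2)** $\lambda_i(s)\ne\lambda_j(s)$ for all $s\in(0,+\infty)$ and $i\ne j$, all $k_i$ are equal, and the points $(a_i,b_i)$ lie on one straight line.

**Theorem 3.5:** *Consider (1.1), (3.5) with $A=(0,+\infty)$ and $n\ge2$.*

*(a) If (C2) holds, then $r^*=0$.*

*(b) If (C1) holds and (C2) fails, then $0<r^*\le T(\delta,L)$. Here the species are numbered by increasing net growth, $\delta_i=\min_{[0,+\infty]}(\lambda_{i+1}-\lambda_i)$ and $L_i=|\ln(k_{i+1}/k_i)|$.*

*(c) If both conditions fail, then $r^*=+\infty$.*

**Example 3.6:** Take three species with $k_i=1$ and $(a_i,b_i)=(2,1),(3,1),(3,0)$. Then $\lambda_1<\lambda_2<\lambda_3$ on $(0,+\infty)$, so no two species coexist at an equilibrium. Each pair satisfies (C2) and has observation time zero. The three points are not collinear and $\lambda_1(0)=\lambda_2(0)$, so the full community has infinite observation time. ◁

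**Proof of Theorem 3.5:** We use Lemma 2.2 throughout. As in Corollary 3.3, $r^*=+\infty$ if two curves meet in $(0,+\infty)$, so assume that they do not. If $k_i\ne k_j$, differentiating $\ln(e_j/e_i)$ shows that $e_j/e_i$ is constant along every positive solution of

$$\dot s=f_{ij}(s):=\frac{(\lambda_i(s)-\lambda_j(s))(k_i+s)(k_j+s)}{k_j-k_i}. \tag{3.6}$$

This is equation (3.26) of [9]. Its right-hand side is a polynomial of degree at most two.

(a) Write $(a_i,b_i)=(a_1,b_1)+\theta_i(\alpha,\beta)$, with distinct $\theta_i$. Then $\lambda_i-\lambda_1=\theta_i\Lambda$, where $\Lambda(s)=\alpha s/(k_1+s)-\beta$ has no zero in $A$. Along any output, $e_i/e_1=(a_i/a_1)\exp(\theta_iZ)$, where $Z(t)=\int_0^t\Lambda(s)$ is strictly monotone. Distinct exponentials are independent on every interval, so $r^*=0$.

(b) The oscillation of $\ln((k_i+s)/(k_{i+1}+s))$ on $A$ is $L_i$, so the upper bound follows from Theorem 3.1. If $k_i\ne k_j$ for some pair, a local solution of (3.6) shows that $r^*>0$.

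Otherwise the points $(a_i,b_i)$ are not collinear. So there is $\xi$ with $\sum\xi_i=0$, $\sum\xi_ia_i=1$ and $\sum\xi_ib_i=1/2$. By the implicit function theorem, the equation

$$\sum_i\xi_i\exp(a_iM-b_it)=0$$

has a smooth local solution $M(t)$ with $M(0)=0$ and $\dot M(0)=1/2$. Define $s$ near $t=0$ by $s/(k_1+s)=\dot M$. The functions $e_i=a_i\dot M\exp(a_iM-b_it)$ are dependent, so again $r^*>0$.

(c) Fix $r>0$. Since (C1) fails, two curves meet at some $s^*\in\{0,+\infty\}$.

<u>Case 1:</u> some pair meeting at $s^*$ has $k_i\ne k_j$. If $s^*=0$, then $f_{ij}(0)=0$, and solutions of (3.6) with small $s(0)>0$ stay in $A$ on $[0,r]$. If $s^*=+\infty$, then $f_{ij}$ has degree at most one, and the same holds for large $s(0)$. Thus $r^*\ge r$.

<u>Case 2:</u> every pair meeting at $s^*$ has $k_i=k_j$. Let species 1 and 2 be such a pair. Then $a_1\ne a_2$, since their curves differ. If all curves had the same value at $s^*$, then (C2) would hold. So we may assume that $\lambda_3(s^*)\ne\lambda_1(s^*)$.

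Use the coordinate $\zeta=s$ if $s^*=0$, and $\zeta=1/s$ if $s^*=+\infty$. The functions

$$q=\lambda_2-\lambda_1,\qquad \omega=\lambda_3-\lambda_1,\qquad \kappa=\frac{d}{d\zeta}\ln\frac{g_3}{g_2}$$

extend analytically to a neighborhood of $\zeta=0$, with $q(0)=0$, $q'(0)\ne0$ and $\omega(0)\ne0$. Moreover, $\kappa\equiv0$ if $k_3=k_2$, and $\kappa(0)\ne0$ otherwise.

It suffices to find $C^1$ functions $\zeta>0$ and $u\ne0$, on a time interval of length $r$, such that

$$\dot u=q(\zeta)(1-u),\qquad q(\zeta)=u\big(\kappa(\zeta)\dot\zeta+\omega(\zeta)\big). \tag{3.7}$$

Indeed, we then have $\frac d{dt}\ln(e_2/e_1)=q$ and $\frac d{dt}\ln(e_3/e_2)=\kappa\dot\zeta+\omega-q=\dot u/u$. So $(1-u)e_2/e_1$ and $ue_2/e_3$ are constant, and $e_2$ is a linear combination of $e_1$ and $e_3$.

If $\kappa\equiv0$, invert $u=q(\zeta)/\omega(\zeta)$ near zero. The first equation of (3.7) becomes a scalar equation with an equilibrium at $u=0$. A solution starting close enough to it, on the side where $\zeta>0$, does what is required.

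If $\kappa(0)\ne0$, put $\zeta=q^{-1}(uv)$. Then (3.7) is equivalent to

$$\dot u=uv(1-u),\qquad \dot v=\frac{q'(\zeta)}{\kappa(\zeta)u}\big(v-\omega(\zeta)\big)-v^2(1-u).$$

Let $W$ be the region where $|v-\omega(0)|\le|\omega(0)|/2$, $0<|u|\le u_0$, and $u$ has the sign of $q'(0)\omega(0)$. For small $u_0\le1$, the coordinate $\zeta$ is small and positive on $W$, and the first term of $\dot v$ dominates on the two edges $|v-\omega(0)|=|\omega(0)|/2$. The field therefore points inward on both edges or outward on both. In one of the two directions of time, no solution leaves $W$ through them.

On $W$ we also have $|\dot u|\le C|u|$, with $C=3|\omega(0)|$. Hence a solution starting in $W$ with $v=\omega(0)$ and $|u|<u_0e^{-Cr}$ stays in a compact subset of $W$ for $r$ time units in that direction. After a translation of time this gives $r^*\ge r$. Since $r$ was arbitrary, (c) follows. ◁

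### 3.D. Lower bounds for Michaelis-Menten kinetics

The systems of Theorem 3.4 have specially designed kinetics and, in general, variable yields. The standard kinetics can be nearly as slow to observe.

**Theorem 3.7:** *Let $J=A=(0,+\infty)$.*

*(a) For all $n\ge2$, $\delta$ and $L_0\ge3$, there is a system (1.1), (3.5) satisfying (H1) and (H2) with $L_i\equiv L_0$ and*

$$r^*\ge T(\delta,L)-3e^{-L_0}\sum_{i=1}^{n-1}\delta_i^{-1}. \tag{3.8}$$

*(b) Let $n\ge4$ be even, $\delta_i\equiv\delta_0$ and $0<r<(n-2)\ln3/\delta_0$. There is a system (1.1), (3.5) satisfying (H1), with all $k_i$ equal, that is not strongly observable in time $r$.*

**Remark 3.8:** In (b), every pair of species has observation time zero by Theorem 3.5. For ten species with equal $k_i$ and gaps at least $\delta_0$, a window of length $11.1/\delta_0$ always suffices, while one of length $8.78/\delta_0$ can fail.

**Proof:** (a) Put $\ell=L_0-3e^{-L_0}$ and $\rho=e^{-\ell/2}$. Since $L_0\ge3$, we have $2e^{-\ell}<3e^{-L_0}$. Hence

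$$2\ln(\rho+\rho^{-1})=\ell+2\ln(1+e^{-\ell})<L_0.$$

Take $p_i$ from (3.1), with $p_n=0$, and let $c_i=p_i(1-p_{i+1})$. Set $t_1=0$ and $t_{i+1}=t_i+(\ell-\ln c_i)/\delta_i$. By (3.2), $r:=t_n$ is the right-hand side of (3.8). Define $E_0=E_{n+1}=0$, $E_1=1$ and, for $1\le i<n$,

$$\frac{E_{i+1}}{E_i}=\rho p_ie^{\delta_i(t-t_i)},\qquad\text{equivalently}\qquad \frac{E_i}{E_{i+1}}=\rho(1-p_{i+1})e^{-\delta_i(t-t_{i+1})}. \tag{3.9}$$

On $[0,r]$ we have $E_i\le\rho^{-1}(E_{i-1}+E_{i+1})$. For $i=1$ and $i=n$ this is immediate. For the other indices it follows from convexity of the exponential, because $p_i\delta_i=(1-p_i)\delta_{i-1}$.

Let $t\in[t_j,t_{j+1}]$ and $i\in\{j,j+1\}$. By (3.9), $E_l\le\rho E_{l-1}$ for $l\ge i+2$, and $E_l\le\rho E_{l+1}$ for $l\le i-2$. So the sum of the $E_l$ with the parity of $i$ is at most $\rho+\rho^{-1}$ times the sum of the others. For positive $X\in\mathbb R^n$ write $Q(X)=\sum_{i\text{ even}}X_i\big/\sum_{i\text{ odd}}X_i$. We have shown that

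$$|\ln Q(E(t))|\le\ln(\rho+\rho^{-1})<L_0/2\quad\text{on }[0,r]. \tag{3.10}$$

Choose $k_i=1$ for odd $i$ and $k_i=e^{L_0}$ for even $i$. Let $a_i=\varepsilon$ and $b_i=\sum_{l=i}^{n-1}(\delta_l+\varepsilon)$. Then (H2) holds and $\delta_i\le\lambda_{i+1}-\lambda_i\le\delta_i+2\varepsilon$. On the open set $O$ of positive $X$ with $|\ln Q(X)|<L_0/2$, the equation

$$e^{-L_0/2}\,\frac{e^{L_0}+s}{1+s}=Q(X) \tag{3.11}$$

defines a smooth function $s(X)>0$. Solve $\dot X_i=\lambda_i(s(X))X_i$ with $X(0)=E(0)$. As long as the solution exists and $t\le r$, we have $0\le\ln(X_i/X_1)-\ln E_i\le2n\varepsilon r$, and so $|\ln Q(X)-\ln Q(E)|\le2n\varepsilon r$. For small $\varepsilon$, (3.10) and the boundedness of the $\lambda_i$ keep $X$ in a compact subset of $O$. Thus $X$ exists on $[0,r]$.

Along the output $s(X(t))$, each $e_i$ is a positive constant multiple of $sX_i/(k_i+s)$. Equation (3.11) can be written as

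$$\sum_{i\text{ odd}}\frac{sX_i}{k_i+s}=e^{L_0/2}\sum_{i\text{ even}}\frac{sX_i}{k_i+s},$$

so the $e_i$ are dependent on $[0,r]$.

(b) Write $n=2m+2$, and choose $C\in(1,9)$ and $h_0>0$ with $h_0+\delta_0r<m\ln C$. Put

$$h(y)=\sum_{l=1}^m\ln\frac{1+Ce^{y-lN}}{1+e^{y-lN}}.$$

Each term increases from $0$ to $\ln C$. Its derivative tends to zero as $|y-lN|\to\infty$ and has maximum $(\sqrt C-1)/(\sqrt C+1)<1/2$. So $0<h'<1/2$ everywhere if $N$ is large. The function $y(t)=h^{-1}(h_0+\delta_0t)$ is then defined on $[0,r]$, and $\dot y>2\delta_0$. Choose $a>\max_{[0,r]}\dot y$ and define the output $s(t)>0$ by

$$\frac{as}{1+s}=\dot y-2\delta_0.$$

Take $k_i=1$, $b_i=(n-i)\delta_0$ and $a_{2l+1}=a_{2l+2}=(l+1)a$ for $l=0,\dots,m$. Then (H1) holds. The ratios $e_{2l+1}/e_1$ and $e_{2l+2}/e_1$ are constant multiples of $e^{ly}$ and $e^{ly+\delta_0t}$, respectively. Expanding the identity

$$\prod_{l=1}^m\big(1+Ce^{y-lN}\big)=e^{h_0+\delta_0t}\prod_{l=1}^m\big(1+e^{y-lN}\big)$$

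gives a nontrivial linear relation among them on $[0,r]$. ◁

## 4. Concluding Remarks

For a chemostat with separated net growth curves and bounded logarithmic uptake ratios, the worst-case window of a dead-beat observer is given by (1.2). Each adjacent pair of species contributes one term, and each adjacent triple contributes another. The triple terms remain when all uptake functions are proportional, so they cannot be detected by studying two species at a time. For Michaelis-Menten kinetics with constant yields and both inputs free, Theorem 3.5 decides from the parameters whether the observation time is zero, positive and finite, or infinite.

Some questions remain. The exact worst case within the Michaelis-Menten family is not determined. For equal $k_i$, equal gaps and even $n$, it lies between $(n-2)\ln3/\delta_0$ and $(n-2)\ln4/\delta_0$. The upper bounds hold under any constraint on the inputs, but the lower bounds use inputs with no prescribed limit, and actuator limits may shorten the window. Finally, all results assume exact measurements, and we have not estimated the sensitivity of (2.3) to noise.
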